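\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{Deterministic $k$-Means Coresets for Unbounded Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a deterministic one-pass algorithm that reads vectors in $\R^d$ and maintains a coreset for $k$-means. At all times, the coreset gives the cost of every set of $k$ centers up to a factor $1\pm\eps$. The algorithm stores $d\cdot\poly(k/\eps)+(2k)^{O(1/\eps^2)}$ real numbers. This bound depends neither on the length $n$ of the stream nor on the spread of the data, and it is polynomial in $k$ for fixed $\eps$. To our knowledge, memory independent of $n$ was previously attained only by randomized algorithms, even for a constant approximation factor. The algorithm uses a table that is computed once from $k$ and $\eps$. Without the table, it runs in polynomial time for fixed $\eps$ and its memory grows by a factor polylogarithmic in $n$. Both results come from reducing $k$-means to summarizing the mean of a set of lifted vectors.
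\end{abstract}

\section{Introduction}

A system that clusters sensor readings or network traffic may run for years, and its answers may influence the data that it later receives. We would like its memory not to grow with its age. We would also like its answers to be correct on every input, including one chosen by a party that can see its internal state. A deterministic algorithm with bounded memory would have both properties.

The usual approach is to maintain a coreset, a small weighted set on which every solution costs about as much as on the full input. Off-line constructions are made into streaming algorithms by merge-and-reduce~\cite{BS80,HM04}. This keeps $\log n$ coresets, each with error $\eps/\log n$. Random sampling can remove the dependence on $n$~\cite{CWZ23}. We show that it can also be removed without randomness.

More specifically, one of our two implementations uses the deterministic summary of Feldman, Ozer and Rus~\cite{FOR17} for the mean of a set of vectors. Following them, we lift the input to a sphere in a larger space. Like them, we represent the lifted mean by a small weighted subset, and measure the error by the variance of a set rather than by its distance from a reference point. Their paper treats a single mean. Here we handle $k$ centers whose positions and scales are unknown.

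\textbf{Theoretical Contribution:} Theorem~\ref{thm:main} gives two deterministic streaming coresets for $k$-means in any dimension. (1) The first has memory independent of $n$. (2) The second needs no precomputation, and for fixed $\eps$ its memory and update time are $d\cdot\poly(k,\log n)$. The term $(2k)^{O(1/\eps^2)}$ has the same form as the size of the deterministic \emph{off-line} coreset of Barger and Feldman~\cite{BF16}.

\subsection{Solution Overview}

\textbf{Phases:} We keep a set $F$ of reference points and a budget $\theta$, which is a small fraction of the optimal cost so far. A phase ends when its budget is spent, and then $F$ grows. We prove that within $\poly(k/\eps)$ phases the optimal cost grows by a large constant factor. At that point we restart with a larger budget.

\textbf{Cells:} A tight cluster far from $F$ has a large cost with respect to $F$ and almost no true cost. Moving $F$ toward it by a constant factor per phase would take an unbounded number of phases. We therefore collect nearby vectors in cells, store their exact means, and charge the budget only for their variance. When there are too many cells, a part of each is released, as in the Misra--Gries algorithm~\cite{MG82}.

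\textbf{Buckets:} Released vectors are grouped by their nearest reference point and their distance from it. They are then projected to low dimension and lifted to a sphere in a Hilbert space. There, the $k$-means cost is close to a linear function, so it suffices to summarize the lifted mean.

\textbf{Heavy hitters:} The error is small compared with the true cost, except near a pair of centers that $F$ has not yet approached at the scale of the pair. The lifted mean reveals every ball that receives much weight, and we add a point near each such ball to $F$. Each pair of centers can therefore spoil only a few phases.

\subsection{Related Work}

Guha et al.~\cite{GMMMO03} gave a deterministic clustering algorithm with memory $n^\gamma$ and approximation factor $2^{O(1/\gamma)}$. The streaming coresets of~\cite{HM04,BICO} have size exponential in $d$ and at least logarithmic in $n$. Deterministic off-line coresets of size independent of $d$ were given by Barger and Feldman~\cite{BF16}, with size $k^{O(1/\eps^2)}$, and by Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS23}, with size $\poly(k/\eps)$ and time exponential in $\poly(k/\eps)$. The worst-case analysis of merge-and-reduce replaces $\eps$ by $\eps/\log n$ in these exponents. Cohen-Addad, Woodruff and Zhou~\cite{CWZ23} broke the $\log n$ barrier by sampling; see~\cite{CWWZ25,WWXZ26} for later bounds.

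Each of these methods thus has one of two limitations: (1) it is randomized, or (2) its memory grows with $n$. Ours has neither, although its dependence on $\eps$ is much worse than that of the randomized methods.

Several ingredients are borrowed. Storing a group by its weight, mean and variance comes from BIRCH~\cite{BIRCH}. Restarting with a growing lower bound follows~\cite{COP03}, and keeping only the last $O(\log(1/\eps))$ summaries follows~\cite{Chan06}. Opening a center where cost accumulates is an idea from online facility location~\cite{Fot08}. Our projection is a simple form of online PCA~\cite{KL15}. Fourier features~\cite{RR07} were used for clustering in compressive $k$-means~\cite{KTTG17}, and repeated Carath\'eodory reduction is known as recombination~\cite{LL12}. What is new is the reduction that obtains a worst-case multiplicative guarantee from these tools, with a number of phases independent of the input.

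\section{Problem Statement}\label{sec:problem}

For a weighted set $P$ and a set $C\subset\R^d$ of at most $k$ centers, let $\cost(P,C)=\sum_{p\in P}w(p)\dist(p,C)^2$, and let $\opt(P)$ be its minimum over $C$. Weights are positive. The \emph{variance} of $P$ is the weighted sum of squared distances to its mean. A \emph{piece} of $P$ is obtained by multiplying all weights by the same number in $(0,1]$.

\begin{problem}\label{prob}
Given a stream of vectors in $\R^d$, deterministically maintain a weighted set $S$ and a number $\Delta\ge0$ such that the set $P$ of vectors seen so far satisfies
\begin{equation}\label{eq:goal}
|\cost(S,C)+\Delta-\cost(P,C)|\le\eps\,\cost(P,C)\quad\text{for every }C.
\end{equation}
The memory should be bounded by a function of $k$, $d$ and $\eps$ alone.
\end{problem}

As in~\cite{FOR17,Lib13}, memory counts real numbers. Time counts exact operations on them, including elementary functions and rounding to a power of two, and an SVD takes polynomial time. The points of $S$ need not be input vectors.

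\textbf{Tools.} We use four known results.
\begin{itemize}
\item[(T1)] \cite[Theorem 1]{FOR17}. Given a probability distribution on finitely many vectors with variance $V$, and $N\ge1$, a deterministic polynomial-time algorithm finds a distribution on $O(N)$ of them whose mean is within $\sqrt{V/N}$ of the original mean. The vectors may be given by their Gram matrix.
\item[(T2)] \cite{Lib13}. Frequent Directions reads the rows of a matrix $A$ and deterministically maintains a matrix $B$ with $\ell$ rows, in the row space of $A$, such that $0\preceq A^TA-B^TB\preceq(\norm{A}_F^2/\ell)I$.
\item[(T3)] \cite[Claim 1]{RR07}. For $t\ge1$ and $0<\xi<1/2$, there are $q=O(m\xi^{-2}\log(mt/\xi))$ vectors $\omega_j\in\R^{m+1}$ such that
$|\frac1q\sum_j\cos\ip{\omega_j,v}-e^{-t\norm{v}^2/2}|\le\xi$ whenever $\norm{v}\le2$.
\item[(T4)] Weighted $k$-means has a deterministic polynomial-time $\alpha$-approximation algorithm for an absolute constant $\alpha\ge1$, for example local search~\cite{KMNPSW04}.
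\end{itemize}

\textbf{Parameters.} All constants in $O(\cdot)$ are absolute. We assume that $\eps$ is smaller than a suitable absolute constant and prove~\eqref{eq:goal} with error $O(\eps)$, which suffices after rescaling. Put
\begin{gather*}
M=\lceil(k/\eps)^6\rceil,\qquad \delta=\eps/1000,\qquad \eta=M^{-2},\qquad m=21M^2,\\
\Gamma=k^2\eps^{-2}\log M,\qquad t=A_0\,\eps^{-2}\log(2k),
\end{gather*}
where $A_0$ is a large absolute constant.

\section{New Coreset Algorithms}

We describe the algorithms from the outside in. Algorithm~1 divides the stream into epochs. Algorithm~2 summarizes one epoch, and calls Algorithm~3 for the vectors that it releases.

\subsection{Streaming Data}

\textbf{Overview.} Epoch $i$ produces a pair $(S_i,\Delta_i)$. Old sets $S_i$ are compressed into an archive $T$. The current coreset $S$ is the union of $T$ and the sets $S_i$ that are not yet archived, including that of the running epoch. The current $\Delta$ is the sum of all $\Delta_i$. Let $J=\lceil\log_2(1/\eps)\rceil+2$.

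\begin{algorithm}[h]
\caption{\textsc{Streaming-Coreset}}
\begin{enumerate}
\item Store the input exactly in $T$, with multiplicities, until it contains $k+1$ distinct vectors. Then repeat Steps 2--4 for $i=1,2,\dots$
\item If $i>J$, apply (T4) to $T\cup S_{i-J}$ and move each point to its nearest center. Let $T$ be the result, and discard $S_{i-J}$.
\item Apply (T4) to $S$ to obtain $C$. Set $L_i=(\cost(S,C)+\Delta)/(2\alpha)$.
\item Run \textsc{Epoch}$(\eps L_i/\Gamma)$ to obtain $(S_i,\Delta_i)$.
\end{enumerate}
\end{algorithm}

\subsection{One Epoch}

An epoch consists of $M$ phases. During a phase, the reference set $F$ and a linear subspace $H\supseteq F$ are fixed. Write $r(x)=\dist(x,F)$.

A \emph{cell} is a weighted set of input vectors, of which we store only the weight $w$, mean $\mu$ and variance $V$. Its \emph{energy} is $w\,r(\mu)^2$. It is \emph{thin} if $V\le\delta^2w\,r(\mu)^2$. Two cells with means $\mu_1,\mu_2$ are \emph{compatible} if their union is thin and $\norm{\mu_1-\mu_2}\le\delta r(\mu)$, where $\mu$ is the mean of the union. Single vectors and pieces of thin cells are thin, so every cell below is thin.

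\begin{algorithm}[h]
\caption{\textsc{Epoch}$(\theta)$}
Start with $S=\emptyset$, $\Delta=0$, $F=\{\text{the next input vector}\}$ and $H=\mathrm{span}\,F$. Each phase starts with no cells, no buckets and an empty sketch (T2) with $M$ rows.

\smallskip
For each input vector $x$:
\begin{enumerate}
\item If $x\in F$, increase its weight in $S$ by one. Otherwise create the cell $\{x\}$.
\item While two cells are compatible, merge them. If a merge would bring the total variance of the cells to $\theta$ or more, do not perform it. Instead, call the union the \emph{refused cell} and end the phase.
\item If there are $4k$ cells, let $e$ be their least energy. Decrease $e$ if necessary so that the energy released in this phase will not exceed $\theta$. Cut a piece of energy $e$ from every cell. For each piece $(w,\mu,V)$, add $V$ to $\Delta$ and call \textsc{Release}$(w,\mu)$. If the released energy is now $\theta$, end the phase.
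\end{enumerate}
At the end of a phase:
\begin{enumerate}\setcounter{enumi}{3}
\item For each cell, add $\mu$ with weight $w$ to $S$ and add $V$ to $\Delta$. Flush every bucket.
\item Add to $F$ the means of the cells, the mean of the refused cell if there is one, and the heavy hitters. Replace $H$ by the span of $H$, $F$ and the rows of the sketch.
\end{enumerate}
Return $(S,\Delta)$ after $M$ phases. In the middle of a phase, the current summary is the one that Step 4 would produce.
\end{algorithm}

\subsection{Data Reduction in a Bucket}

\textbf{The lift.} For $u\in\R^m$ with $\norm{u}\le1/2$, let $\hat u=(u,\sqrt{1-\norm{u}^2})$. This is a unit vector, and $\norm{u-u'}\le\norm{\hat u-\hat u'}\le\frac32\norm{u-u'}$. Let $g$ be a standard Gaussian vector in $\R^{m+1}$, and define
\[
\kappa(u)=\exp\bigl(\sqrt t\,\ip{g,\hat u}-t/2\bigr)\in L^2 .
\]
The Gaussian only defines the Hilbert space, and is never sampled. We have
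\begin{equation}\label{eq:lift}
\ip{\kappa(u),\kappa(u')}=e^{t}e^{-t\norm{\hat u-\hat u'}^2/2},\qquad
\ip{\kappa(u),\psi}=\E\,\psi(g+\sqrt t\,\hat u).
\end{equation}
A weighted set is a \emph{faithful} summary of another if they have the same total weight and the means of their lifts are within distance $\eta$.

\textbf{Buckets.} A bucket has a key $(f,\rho)$, where $f\in F$ and $\rho$ is a power of two. It contains released points $\mu$. We store their exact weight $w$, mean and variance. The \emph{load} of the bucket is $w\rho^2$.

We also store \emph{representatives}. Let $y$ be the projection of $\mu$ on $H$, and write $u=(y-f)/(2\rho)$ in an orthonormal basis of $H$. The representatives are a weighted subset of the points $y$ that is a faithful summary in the coordinates $u$. Lemma~\ref{lem:maintain} shows how to maintain them.

\begin{algorithm}[h]
\caption{\textsc{Release}$(w,\mu)$}
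\begin{enumerate}
\item Write $\mu=y+z$ with $y\in H$ and $z\perp H$. Give the row $\sqrt w\,z$ to the sketch.
\item Let $f\in F$ be nearest to $\mu$, and let $\rho/2<r(\mu)\le\rho$. Insert $\mu$ with weight $w$ into the bucket $(f,\rho)$.
\item If $M^5$ buckets are non-empty, \emph{evict} from each a piece whose load is the least load of a bucket. Add the weight of each piece to $S$ at its reference point $f$, and add its cost with respect to $\{f\}$ to $\Delta$.
\end{enumerate}
\end{algorithm}

The total load inserted in a phase is at most $4\theta$. Hence each key loses load at most $4\theta/M^5$ to evictions in that phase.

\textbf{Flushing.} Translate the representatives so that their mean is the exact mean of the bucket, and add them to $S$. If the variance of the bucket exceeds theirs, add the difference to $\Delta$.

\textbf{Heavy hitters.} For each $\rho$, pool the untranslated representatives of all buckets with that $\rho$. While some representative has unmarked load at least $\theta/(4M)$ within distance $\rho/20$ in its pool, select it and mark that load. The selected points are the heavy hitters.

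There are at most $16M$ heavy hitters per phase. Thus $|F|\le1+M(16M+4k+1)\le20M^2$ and $\dim H\le|F|+M^2\le m$.

\section{Correctness}

\begin{theorem}[Coreset for an unbounded stream]\label{thm:main}
Algorithm 1 is deterministic and, after rescaling $\eps$, satisfies~\eqref{eq:goal} at all times on every stream. It has two implementations.
\begin{itemize}
\item[(a)] After a precomputation that depends only on $k$ and $\eps$, it stores $d\cdot\poly(k/\eps)+(2k)^{O(1/\eps^2)}$ numbers and takes time $d\,(2k)^{O(1/\eps^2)}$ per vector. This solves Problem~\ref{prob}.
\item[(b)] With no precomputation, the same bounds hold up to a factor $\log^{O(1)}n$.
\end{itemize}
\end{theorem}

We first analyze faithful summaries. We then bound the error and the duration of one epoch, and finally combine the epochs.

\subsection{Faithful Summaries}

\begin{lemma}\label{lem:maintain}
Consider a weighted set that undergoes insertions and multiplications of all weights by a common factor. A faithful summary of it can be maintained deterministically with $(2k)^{O(1/\eps^2)}$ points, given a table that depends only on $k$ and $\eps$. Without the table, $(2k)^{O(1/\eps^2)}\log^5n'$ points suffice for $n'\ge2$ insertions. The update time is polynomial in these bounds.
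\end{lemma}

\begin{proof}
The table is the list in (T3) for $\xi=\eta^2e^{-t}/4$. It can be found by enumerating rational lists and testing them, with slack, on a fine net. By Carath\'eodory's theorem, after each insertion we can reweight the stored points so that at most $2q+1$ remain, while preserving exactly the total weight and the weighted sums of all $\cos\ip{\omega_j,\hat u}$ and $\sin\ip{\omega_j,\hat u}$.

Let $\nu$ be the difference between the set and its summary, both normalized to weight one. Then $\iint\cos\ip{\omega_j,\hat u-\hat u'}\,d\nu\,d\nu=0$ for all $j$, and $\nu$ has total variation norm at most $2$. By~\eqref{eq:lift},
\[
\Bigl\lVert\int\kappa\,d\nu\Bigr\rVert^2=e^t\iint e^{-t\norm{\hat u-\hat u'}^2/2}\,d\nu\,d\nu\le4e^t\xi=\eta^2 .
\]

Without the table, use a merge-and-reduce tree over the insertions. At level $i\ge1$, apply (T1) to the lifts with $N=4e^t\eta^{-2}i^4$. Their Gram matrix is given by~\eqref{eq:lift}, and their normalized variance is at most $e^t$. So the error per unit weight is at most $\eta/(2i^2)$, and these errors sum to less than $\eta$. Rescaling the weights rescales the errors equally.
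\end{proof}

\begin{lemma}\label{lem:faithful}
Let $\beta'$ be a faithful summary of $\beta$, both of weight one. Let $B(a,R)$ denote a closed ball.
\begin{itemize}
\item[(i)] Their means differ by at most $\eta$, and their variances by at most $2\eta$.
\item[(ii)] If $h$ is a minimum of at most $k$ affine functions with gradients of norm at most $\Lambda$, then $|\int h\,d\beta-\int h\,d\beta'|\le3\eps\Lambda$.
\item[(iii)] If $\norm{a}\le1/2$, then $\beta'(B(a,1/100))\ge\beta(B(a,1/300))-3\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:lift}, the integrals of $u\mapsto\E\psi(g+\sqrt t\hat u)$ under $\beta$ and $\beta'$ differ by at most $\eta\norm{\psi}_{L^2}$.

(i) For a unit vector $v\in\R^m$, the function $\psi=\ip{g,(v,0)}/\sqrt t$ gives $\ip{u,v}$. The function $\psi=(g_{m+1}^2-1)/t$ gives $1-\norm{u}^2$. Both have norm at most one, and both means have norm at most $1/2$.

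(ii) Assume $h(0)=0$, and let $h$ ignore the last coordinate. If $a_j$ are the gradients, then $Z=\max_j|\ip{a_j,g}|/\sqrt t$ has $L^2$ norm $O(\Lambda\sqrt{\log(2k)/t})\le\eps\Lambda$. Take $\psi(g)=h(g/\sqrt t)$. Then $|\psi|\le Z$ and $|\psi(g+\sqrt t\hat u)-h(u)|\le Z$. The total error is at most $(2+\eta)\eps\Lambda$.

(iii) Let $\psi$ be the indicator of $\ip{g,\hat a}\ge\sqrt t\,(1-1/40000)$. Inside the smaller ball, $\ip{\hat u,\hat a}\ge1-1/80000$. Outside the larger ball, $\ip{\hat u,\hat a}\le1-1/20000$. Since $t/\log M$ exceeds a large constant, $\E\psi(g+\sqrt t\hat u)$ is at least $1-\eta$ in the first case and at most $\eta$ in the second. It always lies in $[0,1]$, and $\norm{\psi}_{L^2}\le1$.
\end{proof}

\subsection{Analysis of One Epoch}

Fix a time in an epoch, and let $Q$ be the input of the epoch so far. Fix a set $C$ of at most $k$ centers, and write $D(x)=\dist(x,C)$.

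For a mean $\mu$, let $r=r(\mu)$ in its phase, and let $c$ be its nearest center. Let $s$ be the largest distance $\norm{c-c'}$, for $c'\in C$, that does not exceed $20r$. Call $\mu$ \emph{near} if $D(\mu)\le r/1000$. Call it \emph{critical} if it is near and $s>r/M$.

Replacing a cell or piece $X$ by its mean and variance estimates its cost by
\[
U=V+wD(\mu)^2=\cost(X,\{c\})\ge\cost(X,C).
\]

\begin{lemma}\label{lem:cell}
Let $X$ be a cell, a piece of a cell, or a refused cell. If $V\le\eps^2wD(\mu)^2$, then $\cost(X,C)\ge(1-3\eps)U$. Otherwise $\mu$ is near, and
\[
\cost(X,C)\ge(1-4\eps)U-ws^2/\eps .
\]
\end{lemma}

\begin{proof}
The triangle inequality gives $\sqrt{\cost(X,C)}\ge\sqrt w\,D(\mu)-\sqrt V$, which proves the first claim for any set of centers. In the other case, thinness gives $D(\mu)<\delta r/\eps=r/1000$.

Let $C'$ consist of $c$ and the centers farther than $20r$ from $c$. We claim that
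\begin{equation}\label{eq:induct}
\cost(Y,C')\ge(1-3\eps)\cost(Y,\{c\})
\end{equation}
for every cell or refused cell $Y$ of this phase whose mean satisfies $\norm{\mu_Y-c}\le r(c)/100$. The inequality then also holds for pieces of $Y$. We use induction on the time at which $Y$ is formed.

The center of $C'$ nearest to $\mu_Y$ is $c$. If $V_Y\le\eps^2w_Y\norm{\mu_Y-c}^2$, the first claim gives~\eqref{eq:induct}. Otherwise $V_Y>0$, so $Y$ arose from a merge, and $\norm{\mu_Y-c}<r(\mu_Y)/1000$ by thinness. The means of its two parts are within $\delta r(\mu_Y)$ of $\mu_Y$. Since $r(\mu_Y)\le1.01r(c)$, both are within $r(c)/100$ of $c$. Adding their inequalities proves~\eqref{eq:induct}.

Apply~\eqref{eq:induct} to $X$. Since $D(x)\ge\dist(x,C')-s$ for every $x$, we get $\sqrt{\cost(X,C)}\ge\sqrt{(1-3\eps)U}-\sqrt w\,s$. Now use $\max(a-b,0)^2\ge(1-\eps)a^2-b^2/\eps$ for $a,b\ge0$.
\end{proof}

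\begin{lemma}\label{lem:residual}
The residuals of all pieces released in the epoch satisfy $\sum w\,zz^T\preceq2\theta I$.
\end{lemma}

\begin{proof}
Since $F\subseteq H$, we have $\norm{z}\le r(\mu)$, so $\sum w\norm{z}^2\le\theta$ in each phase. By (T2), the contribution of phase $j$ is at most $B_j^TB_j+(\theta/M)I$, where $B_j$ is its sketch and $\norm{B_j^TB_j}\le\theta$. The rows of $B_j$ are orthogonal to $H$ during phase $j$ and belong to $H$ afterwards. So the row spaces of different sketches are orthogonal, and $\sum_jB_j^TB_j\preceq\theta I$.
\end{proof}

An epoch may release energy $M\theta$. The next lemma shows that little of it is critical.

\begin{lemma}\label{lem:critical}
The total energy of the critical released pieces is $O(k^2\log M)\,\theta$.
\end{lemma}

\begin{proof}
Assign each such piece to an ordered pair $(c,c')$ that defines its $s$, and fix one pair. In a phase that releases a piece of this pair, $r(c)\in[s/21,\,2Ms]$. The value $r(c)$ never increases. Divide the phases into \emph{stages} according to $\lfloor\log_2r(c)\rfloor$. Only $O(\log M)$ stages contribute, so it suffices to bound the energy in one stage by $O(\theta)$.

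\emph{Pieces with $\norm{z}>r/500$.} Let $f$ be the reference point nearest to $c$ at the start of the stage, and let $v=c-f$. Then $\norm{v}\le3r$ for each piece. Since $f,y\in H$,
\[
\ip{z,v}=\ip{z,c-y}=\norm{z}^2+\ip{z,c-\mu}\ge\norm{z}^2/2 .
\]
Thus $\ip{z,v/\norm{v}}=\Omega(r)$. By Lemma~\ref{lem:residual}, these pieces have energy $O(\theta)$.

\emph{Pieces with $\norm{z}\le r/500$.} These satisfy $\norm{y-c}\le\rho/300$. Suppose that in a completed phase they have energy at least $\theta/M$. They use at most two values of $\rho$, so one value receives load at least $\theta/(2M)$. Evictions remove at most $4\theta|F|/M^5\le\theta/(8M)$ of it.

In each bucket that still contains such a point, apply Lemma~\ref{lem:faithful}(iii) with $a$ at that point. All the others lie within $1/300$ of $a$ in the coordinates $u$. The total loss is at most $12\eta\theta\le\theta/(8M)$. Hence the representatives have load at least $\theta/(4M)$ within distance $\rho/50+\rho/300<\rho/40$ of $c$.

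Some of these representatives get marked, since otherwise any of them could still be selected. So a heavy hitter lies within $3\rho/40$ of $c$. Since $r(c)>0.49\rho$, the value $r(c)$ more than halves, and the stage ends. Therefore every phase of the stage except the last contributes less than $\theta/M$, and the last contributes at most $\theta$.
\end{proof}

Call a cell \emph{bad} if $V>\eps^2wD(\mu)^2$ and $ws^2>\eps^2V$. By Lemma~\ref{lem:cell}, every other cell satisfies
\begin{equation}\label{eq:good}
\cost(X,C)\ge(1-5\eps)U .
\end{equation}
Call a completed phase \emph{bad} if one of its final cells, or its refused cell, is bad.

\begin{lemma}\label{lem:bad}
There are $O(k^2\log(1/\eps))$ bad phases.
\end{lemma}

\begin{proof}
Assign a bad phase to a pair $(c,c')$ that defines $s$ for a bad cell. The mean $\mu$ of this cell is near, so $r(c)\ge0.999r\ge s/21>0$. Step 5 adds $\mu$ to $F$, after which
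$r(c)\le D(\mu)\le\min\{s/\eps^2,\ r/1000\}$.
After the first phase assigned to the pair, $r(c)\le s/\eps^2$. Each further one divides $r(c)$ by at least $999$ and requires $r(c)\ge s/21$.
\end{proof}

\begin{lemma}[Error of an epoch]\label{lem:error}
The summary $(S,\Delta)$ of the epoch satisfies
\[
|\cost(S,C)+\Delta-\cost(Q,C)|\le O(\eps)\cost(Q,C)+O(\Gamma\theta).
\]
\end{lemma}

\begin{proof}
Errors arise when a cell or piece is replaced by its mean, when a point is evicted, and when a bucket is flushed.

\textbf{Bound on cells and pieces.} A bad final cell has error at most $U\le2V/\eps^2$, and the final cells of a phase have total variance below $\theta$. By Lemma~\ref{lem:bad}, these errors total $O(\Gamma\theta)$, including those of the running phase. The other final cells obey~\eqref{eq:good}.

For a released piece of energy $e$, the term $ws^2/\eps$ of Lemma~\ref{lem:cell} occurs only if the piece is near. It is at most $400e/\eps$ if the piece is critical, and at most $e/(\eps M^2)$ otherwise. By Lemma~\ref{lem:critical}, these terms total $O(\Gamma\theta)$. This gives the required bound for the first kind of error. It also shows that
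\begin{equation}\label{eq:means}
\sum_{\text{released pieces}}wD(\mu)^2\le2\cost(Q,C)+O(\Gamma\theta).
\end{equation}

\textbf{Bound on evictions.} The error per unit weight is $|D(\mu)^2-r^2-D(f)^2|$, which is at most $2rD(f)+2r^2$. There are three cases.
\begin{itemize}
\item If $D(f)>\rho/\eps$, the error is $O(\eps)D(\mu)^2$, and~\eqref{eq:means} applies.
\item Suppose that some center is at a distance in $[\rho/M,\rho/\eps]$ from $f$. The error is at most $4\rho^2/\eps$. A phase has $O(|F|k\log M)$ such keys, each losing load at most $4\theta/M^5$. The total over all phases is $O(\theta)$.
\item Otherwise, the centers nearest to $f$ and to $\mu$ are both within $\rho/M$ of $f$. The error is at most $4\rho^2/M$. The epoch has load at most $4M\theta$, so the total is $O(\theta)$.
\end{itemize}

\textbf{Bound on flushing.} Consider a bucket $(f,\rho)$ with contents $\beta$ of weight $w$. Its points, their projections and the translated representatives all lie in $B(f,3\rho)$. On this ball the nearest center belongs to
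\[
C_\beta=\{c\in C:\norm{c-f}\le D(f)+6\rho\}.
\]
Let $\sigma$ be the diameter of $C_\beta$, and fix $c_0\in C_\beta$. On the ball, $D(x)^2=\norm{x-c_0}^2+h(x)$, where $h$ is a minimum of affine functions with gradients $2(c_0-c)$, $c\in C_\beta$. If $\Pi$ is the projection on the span of $C-C$, then $|h(x)-h(x')|\le2\sigma\norm{\Pi(x-x')}$.

Flushing preserves the weight and the mean. So it accounts for $\norm{x-c_0}^2$ exactly, unless the representatives have larger variance than $\beta$. Projection does not increase variance, so by Lemma~\ref{lem:faithful}(i) this excess is $O(\eta w\rho^2)$.

The integral of $h$ changes in three steps. Projecting on $H$ changes it by at most $2\sigma\int\norm{\Pi z}\,d\beta$. Passing to the representatives changes it by $O(\eps\sigma\rho w)$, by Lemma~\ref{lem:faithful}(ii). The translation vector is within $2\eta\rho$ of the mean of the residuals, so translating changes it by at most $2\sigma\int\norm{\Pi z}\,d\beta+4\eta\sigma\rho w$. Using $\sigma a\le\eps\sigma^2+a^2/\eps$, the error of the bucket is
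\begin{equation}\label{eq:bucket}
O\Bigl(\eps w\,\sigma(\sigma+\rho)+\frac1\eps\int\norm{\Pi z}^2d\beta+\eta w\rho^2\Bigr).
\end{equation}

Over all buckets, the second terms total $O(k\theta/\eps)$ by Lemma~\ref{lem:residual}, since $\Pi$ has rank at most $k$. The third terms total $O(\theta)$. For the first, every point $\mu$ of the bucket satisfies $\sigma\le2D(\mu)+14\rho$, and
\[
\sigma(\sigma+\rho)=\begin{cases}
O(D(\mu)^2)&\text{if $\mu$ is not near},\\
O(r^2)&\text{if $\mu$ is critical},\\
O(r^2/M)&\text{otherwise}.
\end{cases}
\]
In the last case $D(f)\le2\rho$, so all of $C_\beta$ is within $10\rho\le20r$ of the center nearest to $\mu$, and hence within $r/M$ of it. Sum over the points of all buckets, and apply~\eqref{eq:means} and Lemma~\ref{lem:critical}.
\end{proof}

\begin{lemma}[Duration of an epoch]\label{lem:duration}
If the epoch has completed $M$ phases, then $\opt(Q)=\Omega(\eps^2M\theta)$.
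\end{lemma}

\begin{proof}
Let $C$ be optimal for $Q$. Consider a phase that ends in Step 2 and is not bad. Its refused cell and the cells not involved in the refused merge have total variance at least $\theta$. By~\eqref{eq:good}, they cost at least $\theta/2$. So there are at most $2\opt(Q)/\theta$ such phases.

Next consider the $4k$ pieces of energy $e$ that are cut in one execution of Step 3. Call a piece \emph{cheap} if it is not critical and costs less than $\delta^2e/100$. By Lemma~\ref{lem:cell}, a cheap piece is near and has
\[
U\le2\bigl(\delta^2/100+1/(\eps M^2)\bigr)e\le\delta^2e/25 .
\]
So the average squared distance from its cell to the nearest center $c$ is at most $\delta^2r^2/25$.

Suppose that two cheap pieces had the same $c$. The values of $r$ at their means and at the mean of the union of their cells would all be within one percent of $r(c)$. The two means would be within $\delta r(c)/2$ of each other, and the union would have variance at most $\delta^2r(c)^2/20$ per unit weight. The cells would be compatible, which is impossible after Step 2. Thus at most $k$ of the $4k$ pieces are cheap.

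The released energy is therefore at most $4/3$ times the sum of the critical energy and $100\,\opt(Q)/\delta^2$. Every phase that ends in Step 3 releases energy $\theta$. With Lemmas~\ref{lem:critical} and~\ref{lem:bad}, this gives
\[
M\theta\le O(\eps^{-2})\opt(Q)+O(k^2\log M)\theta .
\]
The last term is at most $M\theta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Before the first epoch the coreset is exact. Let $o_i>0$ be the optimal cost of the stream at the start of epoch $i$. We prove~\eqref{eq:goal} with error $O(\eps)$ by induction on time.

\textbf{Bound on the growth of $o_i$.} If~\eqref{eq:goal} holds in Step 3 of Algorithm 1, then $o_i/(4\alpha)\le L_i\le o_i$, since $\Delta\ge0$. When epoch $i$ ends, Lemma~\ref{lem:duration} gives
\begin{equation}\label{eq:growth}
o_{i+1}\ge\Omega(\eps^3M/\Gamma)\,L_i\ge16\alpha\,o_i ,
\end{equation}
because $\eps^3M/\Gamma=\eps^5M/(k^2\log M)$ exceeds any given constant for small $\eps$.

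Let $S_{\le i}$ be the union of the initial exact set and $S_1,\dots,S_i$, as if nothing had been archived. By Lemma~\ref{lem:error} and~\eqref{eq:growth}, during epoch $i$ the pair $(S_{\le i},\Delta)$ has error
\begin{equation}\label{eq:union}
O(\eps)\Bigl(\cost(P,C)+\sum_{j\le i}L_j\Bigr)=O(\eps)\cost(P,C).
\end{equation}
In particular, $\opt(S_{\le i})\le2o_{i+1}$ once epoch $i$ is complete.

\textbf{Bound on the archive.} For sets of equal weight, let $W(A,B)^2$ be the least total of weight times squared distance needed to move $A$ to $B$. The distance $W$ satisfies the triangle inequality, and does not increase when the same set is added to both arguments. Also $|\sqrt{\cost(A,C)}-\sqrt{\cost(B,C)}|\le W(A,B)$.

Let $T_j$ be the archive after it has absorbed $S_j$, and let $d_j=W(T_j,S_{\le j})$, with $d_0=0$. By (T4),
\[
d_j\le d_{j-1}+\sqrt\alpha\,\bigl(\sqrt{2o_{j+1}}+d_{j-1}\bigr).
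\]
Induction with~\eqref{eq:growth} gives $d_j\le3\sqrt{\alpha o_{j+1}}$. For $i>J$, the archive in epoch $i$ is $T_{i-J}$, and $d_{i-J}\le\eps\sqrt{o_i}$. This uses~\eqref{eq:growth} only for completed epochs. Since $o_i\le\cost(P,C)$, archiving changes the estimate in~\eqref{eq:union} by $O(\eps)\cost(P,C)$. This completes the induction.

\textbf{Bound on the resources.} We keep $O(J)$ epochs, each with at most $M^6$ stored or flushed buckets. The cells, reference points, sketches, bases of the subspaces, bucket translations and archive take $\poly(k/\eps)$ vectors of $\R^d$. Each representative takes $m+1$ numbers. Lemma~\ref{lem:maintain} bounds the number of representatives per bucket, with $n'\le4kn$ in case (b). An input vector causes at most $4k$ releases and ends at most one phase and one epoch. All these steps take time linear in $d$ and polynomial in the number of stored points. \qed

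\section{Conclusion}

We showed that $k$-means has a deterministic streaming coreset whose size does not grow with the stream. Charging cells for their variance bounds the number of phases, and a summary of lifted means handles the remaining data. The result is theoretical: the constants are very large, we ran no experiments, and we did not analyze rounding errors. We do not know whether memory $\poly(k,d,1/\eps)$, independent of $n$, is possible without randomness.

\end{document}
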